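\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}

\title{On the Optimal Disturbance Gain of Vehicular Platoons under\\ Smooth Static Control with Limited Range and Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ double-integrator vehicles that follow a leader under a constant spacing policy. Each vehicle knows the velocity of the leader, and the relative positions and velocities of the vehicles within range $r$. The control law is static, time-invariant and differentiable at the desired formation, where its position and velocity gains are at most $K^2$ and $K$. It may be nonlinear, heterogeneous and asymmetric. Among such laws that amplify small initial spacing errors by at most $\beta\ge1$, we prove that the least small-signal peak-to-peak gain from disturbances to spacing errors is, up to absolute constants,
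\[
\frac1{K^2}\left(1+\frac1r\sqrt{\frac{m}{\log_2(2\min\{\beta,m\})}}\right),\qquad m=\left\lceil\frac nr\right\rceil .
\]
Hence, in this class, $\mathcal L_\infty$ string stability with linear gain functions is achievable if and only if $K$ and $K^4r^3/n$ are bounded away from zero. For $r=1$, this reduces the bandwidth of order $n$ in the design of Wu, Zhang and Dimarogonas to the optimal order $n^{1/4}$. For $r=K=1$ and unrestricted $\beta$, the optimal gain has order $\sqrt{n/\log n}$. It is attained by inserting sparse, symmetrically coupled blocks into a predecessor-following string.
\end{abstract}

\section{Introduction}

A vehicular platoon is string stable if its spacing errors admit a bound, in terms of the initial errors and the disturbances, that does not depend on its length. Under a constant spacing policy, this can be achieved by giving every vehicle its position relative to the leader \citep{monteil}. With less information, one would like to know how large the errors must be, and how much communication range or feedback gain is needed to keep them bounded.

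\citet{wu} obtained two upper bounds in this direction. For a nonlinear protocol with communication range $r$, they bound the effect of disturbances on the maximal spacing error by a multiple of $\sqrt{\lceil n/r\rceil}$. The length $n$ is fixed in that result, and both the multiplier and the required control gain may depend on it. They also show that $\mathcal L_\infty$ string stability is possible with $r=1$ if the velocity of the leader, but not its position, is broadcast. That design uses gains that grow at least linearly along the string, in the spirit of \citet{khatir}, and the authors point out that this is a practical obstacle. We determine how far the two bounds can be improved within a class of laws that contains both of their protocols.

The existing lower bounds do not settle this question. The classical ones concern identical linear controllers with relative measurements \citep{seiler,barooah}. Bounds that are polynomial in the length and in the number of neighbors, and the conclusion that the number of neighbors must grow as a fractional power of $n$, are due to \citet{yadlapalli} and \citet{darbha}. They assume undirected information flow. \citet{middleton} allow heterogeneous linear controllers with limited range, and prove string instability when the time headway is small. \citet{farnam} prove peak errors of order $n$ for very general sampled-data controllers, provided that these are homogeneous and have no common velocity reference. Such a reference is allowed by \citet{bamieh} and \citet{lin}, who study variances under white noise. Homogeneity is a real restriction, since heterogeneous controllers can remove amplification that is unavoidable for identical ones \citep{pates}. To our knowledge, matching bounds on the peak gain have not been obtained for heterogeneous, directed control with a velocity reference.

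We consider all static, time-invariant laws of range $r$ that may use the velocity of the leader, are differentiable at the desired formation, and have bandwidth at most $K$ there (Definition~\ref{def:class}). Performance is measured by an estimate that is linear in small initial spacing errors and small disturbances, with coefficients $\beta$ and $\gamma$. Theorem~\ref{thm:main} shows that the least possible $\gamma$ is within absolute constant factors of
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac1{K^2}\left(1+\frac1r\sqrt{\frac{m}{\log_2(2\min\{\beta,m\})}}\right),\qquad m:=\left\lceil\frac nr\right\rceil ,
\end{equation}
uniformly in $n,r,K$ and $\beta$. This has three consequences for this class of laws.
\begin{itemize}
\item If $\beta$ is bounded, the factor $\sqrt{\lceil n/r\rceil}$ cannot be avoided, and its best multiplier has order $1/(K^2r)$.
\item String stability with linear gain functions requires $K^4r^3$ to be at least of order $n$. For $K$ bounded away from zero, this also suffices. The critical bandwidth at fixed range is thus $n^{1/4}$, and the critical range at fixed bandwidth is $n^{1/3}$.
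\item If $\beta$ is unrestricted, the square-root term can be reduced by a factor of order $\sqrt{\log m}$, and by no more.
\end{itemize}
The upper bounds are attained by linear laws and hold globally. The lower bound is not claimed for dynamic, time-varying or nondifferentiable laws.

The lower bound rests on a vector of effective delays, which is defined for every admissible law without any sign or symmetry assumption. We combine it with three known techniques: wave packets as approximate eigenvectors \citep{trefethen}, finite propagation speed \citep{lieb}, and a doubling argument \citep{polacik}. The upper bound keeps the velocity-tracking structure of \citet{wu}. Its closed loop is a product of two first-order systems, as in serial consensus \citep[see][]{hansson}. We also use the square-root smoothing of a chain of first-order lags, which is familiar from \citet{paunonen}.

The next section fixes notation, and Section~\ref{sec:prob} defines the optimization problem. Section~\ref{sec:main} proves the two bounds. Section~\ref{sec:string} derives the consequences for string stability.

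\section{Preliminaries}

Throughout, $|\cdot|$ is the maximum norm of a real or complex vector. For a matrix, $\|\cdot\|$ is the induced norm, that is, the largest absolute row sum. For a signal, $\|w\|:=\operatorname{ess\,sup}_{t\ge0}|w(t)|$. Inputs are piecewise continuous, and signals are extended by zero to $t<0$ in convolutions. We write $\one$ for the all-ones vector and $\iota$ for the imaginary unit. In any dimension, $\nabla$ is the invertible difference matrix
\[
(\nabla f)_i:=f_i-f_{i-1},\qquad f_0:=0 .
\]
Recall that $\|\eu^{tX}\|\le1$ for all $t\geq0$ if the matrix measure $\mu_\infty(X):=\max_i\{X_{ii}+\sum_{j\ne i}|X_{ij}|\}$ is nonpositive.

A \emph{lag of rate} $\lambda>0$ is the kernel $\lambda\eu^{-\lambda t}$, $t\ge0$. The next lemma quantifies the smoothing by a series of lags.

\begin{Lemma}\label{lem:lags}
Let $\kappa$ be a convolution of finitely many lags, at least $\nu\ge1$ of which have rate at most $\lambda$. Then every bounded scalar signal $\sigma$ satisfies
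\[
\Big\|\frac{\mathrm d}{\mathrm dt}(\kappa*\sigma)\Big\|\le\frac{2\lambda}{\sqrt\nu}\,\|\sigma\| .
\]
\end{Lemma}

\begin{proof}
For $\lambda'\le\lambda$,
\[
\frac{\lambda'}{s+\lambda'}=\frac{\lambda}{s+\lambda}\left(\frac{\lambda'}{\lambda}+\Big(1-\frac{\lambda'}\lambda\Big)\frac{\lambda'}{s+\lambda'}\right).
\]
Hence $\kappa$ is the convolution of a probability measure with $\lambda(\lambda t)^{\nu-1}\eu^{-\lambda t}/(\nu-1)!$. This function is unimodal. Its maximum is $\lambda$ if $\nu=1$, and otherwise at most $\lambda/\sqrt{2\pi(\nu-1)}$ by Stirling's inequality. Its total variation on $\R$ is therefore at most $2\lambda/\sqrt\nu$, which gives the claim.
\end{proof}

\section{Problem formulation}\label{sec:prob}

We use the model of \citet{wu}. The leader has position $p_0$ and velocity $v_0$, and the followers obey
\[
\dot p_i=v_i,\qquad M_i\dot v_i=u_i+\theta_i,\qquad i=1,\dots,n,
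\]
where $M_i$ is the mass, $u_i$ the control and $\theta_i$ the external disturbance. The distance $x_i:=p_{i-1}-p_i$ should equal a constant $e_i$. The overall disturbance is $w_i:=\theta_i/M_i-\dot v_0$. Define $q_i:=p_i-p_0+e_1+\dots+e_i$ and $q_0:=0$, so that $x-e=-\nabla q$ and $\dot q_i=v_i-v_0$. A static law $u_i=M_iF_i(q,\dot q)$ gives the closed loop
\begin{equation}\label{eq:cl}
\ddot q=F(q,\dot q)+w .
\end{equation}

\begin{Definition}\label{def:class}
Let $r\in\{1,\dots,n\}$ and $K>0$. The class $\mathcal C(n,r,K)$ of laws with \emph{range} $r$ and \emph{bandwidth} $K$ consists of the continuous maps $F$ with $F(0,0)=0$ such that:
\begin{enumerate}
\item[(i)] $F_i$ depends only on $q_j-q_i$ and $\dot q_j$ for $0\le j\le n$ with $|j-i|\le r$;
\item[(ii)] $F$ is differentiable at the origin, and $L:=-\frac{\partial F}{\partial q}(0,0)$ and $B:=-\frac{\partial F}{\partial\dot q}(0,0)$ satisfy $\|L\|\le K^2$ and $\|B\|\le K$.
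\end{enumerate}
\end{Definition}

The powers of $K$ are those for which $K$ has the dimension of a frequency. Every vehicle may use $v_0$, its own index and the length $n$. Condition (i) implies
\begin{equation}\label{eq:band}
L_{ij}=B_{ij}=0\ \text{ if }|i-j|>r,\qquad (L\one)_i=0\ \text{ if }i>r .
\end{equation}

\begin{Definition}\label{def:gain}
Let $\beta\ge1$. A law \emph{has gains} $(\beta,\gamma)$ if there is $\delta>0$ such that every solution of \eqref{eq:cl} with $\dot q(0)=0$, $|x(0)-e|\le\delta$ and $\|w\|\le\delta$ satisfies
\begin{equation}\label{eq:gain}
\|x-e\|\le\beta\,|x(0)-e|+\gamma\,\|w\| .
\end{equation}
The infimum of such $\gamma$ over $\mathcal C(n,r,K)$ is denoted by $\gamma^*(n,r,K,\beta)$.
\end{Definition}

The radius $\delta$ may depend on the law, and hence on $n$.

\begin{Remark}\label{rem:source}
The range-$r$ protocol of \citet[Sec.~3]{wu} belongs to $\mathcal C(n,r,K)$, with $K$ determined by its parameters. So does, with $r=1$, their string stable law \citep[Sec.~5]{wu}
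\begin{equation}\label{eq:track}
F_i=-k_i(v_i-v_0-d_i)+\frac{\mathrm d}{\mathrm dt}d_i,\qquad d_i=d_i(x_i,x_{i+1}).
\end{equation}
They require $\partial d_i/\partial x_i+\partial d_i/\partial x_{i+1}$ to be at least $\eta>0$ for $i=1$, and to increase by at least $\eta$ from each vehicle to the next. Their estimate is uniform in $n$ when $\eta$ is. Then $B_{nn}\ge n\eta$, so the bandwidth is at least of order $n$.
\end{Remark}

\section{Main results}\label{sec:main}

We first prove three lemmas for the lower bound, and then two propositions for the upper bound. They are combined in Theorem~\ref{thm:main}.

In Lemmas~\ref{lem:res}--\ref{lem:window}, fix a law in $\mathcal C(n,r,1)$ with gains $(\beta,\gamma)$. Let $H(t)$ be the impulse response from $w$ to $q$ of the linearization $\ddot q+B\dot q+Lq=w$, and put
\[
Q(s):=s^2I+sB+L,\qquad g:=r\gamma .
\]

\begin{Lemma}\label{lem:res}
For every $i$, we have $\sum_j\int_0^\infty|H_{ij}(t)|\diff t\le n\gamma$. For $\re s\ge0$, the matrix $Q(s)$ is invertible, and $Q(s)^{-1}$ is the Laplace transform of $H$. For all $f\in\mathbb C^n$,
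\begin{align}
|\nabla Q(s)^{-1}f|&\le\gamma|f|, &&\re s\ge0,\label{eq:R1}\\
|\nabla Q(s)^{-1}Lf|&\le\frac{2\beta|s|}{\re s}\,|\nabla f|, &&\re s>0 .\label{eq:R2}
\end{align}
Moreover, $\gamma\ge1$.
\end{Lemma}

\begin{proof}
Multiply a given $q(0)$ and a bounded $w$ by $\varepsilon$. By differentiability at the origin and Gr\"onwall's inequality, the solutions of \eqref{eq:cl} divided by $\varepsilon$ converge on bounded time intervals, as $\varepsilon\to0$, to the solution of the linearization. Thus the linearization satisfies \eqref{eq:gain} for data of any size with $\dot q(0)=0$.

Take $q(0)=0$ and $w_j(t')=\operatorname{sign}(\nabla H)_{ij}(t-t')$ for $t'\le t$, and let $t\to\infty$. This gives $\sum_j\int_0^\infty|(\nabla H)_{ij}|\diff t\le\gamma$. Adding rows gives the bound on $H$. The Laplace transform of $H$ is therefore continuous on $\re s\ge0$ and analytic in the interior. It inverts $Q(s)$ for large $\re s$, hence on the whole closed half-plane, and \eqref{eq:R1} follows.

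Next let $w=0$, $q(0)=f$ and $\dot q(0)=0$. Then $|\nabla(q(t)-f)|\le2\beta|\nabla f|$. This extends to complex $f$, because a real matrix has the same induced norm on real and complex vectors. The signal $q-f$ is the response from rest to the constant input $-Lf$, so its transform is $-Q(s)^{-1}Lf/s$. This proves \eqref{eq:R2}.

Finally, if $f$ is the last coordinate vector, then \eqref{eq:R1} at $s=0$ gives $1=|\nabla f|\le\gamma|Lf|\le\gamma$.
\end{proof}

Define the \emph{effective delays} and their scaled increments by
\begin{equation}\label{eq:phi}
\phi:=L^{-1}B\one,\qquad \tau_i:=r\,|(\nabla\phi)_i| .
\end{equation}
By \eqref{eq:R1}, we have $\tau_i\le g$. Slow motions travel along the string with the delays $\phi_i$, in the following sense. Let $E_j:=\eu^{-s\phi_j}$ and $l>r$. Suppose that $\Delta_j:=\phi_j-\phi_l$ satisfies $|\Delta_j|\le\Delta$ for $|j-l|\le r$, and that $|s|\Delta\le1$. By \eqref{eq:band} and \eqref{eq:phi}, $\sum_jL_{lj}=0$ and $\sum_jL_{lj}\Delta_j=\sum_jB_{lj}$. Hence
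\[
\frac{(Q(s)E)_l}{E_l}=s^2+s\sum_jB_{lj}\big(\eu^{-s\Delta_j}-1\big)+\sum_jL_{lj}\big(\eu^{-s\Delta_j}-1+s\Delta_j\big).
\]
Since $|\eu^z-1|\le2|z|$ and $|\eu^z-1-z|\le|z|^2$ for $|z|\le1$, we obtain
\begin{equation}\label{eq:wave}
|(Q(s)E)_l|\le|s|^2(1+\Delta)^2\,|E_l| .
\end{equation}

The next lemma shows that the delay increments cannot all be small, because information travels at a finite speed.

\begin{Lemma}\label{lem:delay}
There is an absolute constant $m_0$ with the following property. If $m\ge m_0$ and $g\le\sqrt m$, then $h:=\lfloor n/(8r)\rfloor\ge m/9$, and $\tau_i\ge1/100$ for some $i\in[3hr,5hr]$.
\end{Lemma}

\begin{proof}
For large $m$, we have $h\ge m/9$ and $s:=24(\ln m)/h\le1$. Put $a:=4hr$, and suppose that $\tau_j<1/100$ whenever $|j-a|\le hr$. Let $f_j:=\eu^{-s(\phi_j-\phi_a)}$ for these $j$, and $f_j:=0$ otherwise. Then $f_a=1$ and $|f|\le\eu^{sh/100}=m^{0.24}$.

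Call $l$ \emph{near} if $|l-a|\le(h-1)r$, and \emph{far} otherwise. By \eqref{eq:wave}, $|(Q(s)f)_l|\le2s^2m^{0.24}$ for near $l$. For every $l$, we have $|(Q(s)f)_l|\le3m^{0.24}$.

The matrix $H(t)$ is the upper right block of $\eu^{tX}$, where
\[
X=\begin{bmatrix}0&I\\-L&-B\end{bmatrix},\qquad\|X\|\le2 .
\]
In each block of $X^\nu$, the entries at distance more than $\nu r$ from the diagonal vanish. So, for $t\le h/12$,
\[
\sum_{l\text{ far}}|H_{al}(t)|\le\sum_{\nu\ge h}\frac{(2t)^\nu}{\nu!}\le\eu^{-h}\exp(2\eu t)\le\eu^{-h/2}.
\]
Splitting the Laplace integral at $t=h/12$, and using Lemma~\ref{lem:res} with $n\gamma\le mg\le m^{3/2}$, we get
\[
\sum_{l\text{ far}}|(Q(s)^{-1})_{al}|\le h\eu^{-h/2}+\eu^{-sh/12}m^{3/2}=h\eu^{-h/2}+m^{-1/2}.
\]
The corresponding sum over the near indices is at most $m^{3/2}$. Therefore
\[
1=f_a=\sum_l(Q(s)^{-1})_{al}(Q(s)f)_l\le m^{0.24}\big(2s^2m^{3/2}+3h\eu^{-h/2}+3m^{-1/2}\big).
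\]
The right side is $O(m^{-0.26}\ln^2m)$, which is a contradiction for large $m$.
\end{proof}

The key step is that $\tau$ must double within a distance controlled by the gains. Otherwise, a wave packet would produce large spacing errors from a small input.

\begin{Lemma}\label{lem:window}
There is an absolute constant $C_1$ with the following property. Let $\tau_i\ge1/100$, and let $h\ge1$ be an integer. Suppose that $\mathcal I:=\{j\in\mathbb Z:|j-i|\le(h+2)r\}$ is contained in $\{1,\dots,n\}$, and that $\tau_j\le2\tau_i$ on $\mathcal I$. Then
\[
h\le C_1g^2\min\{1,\beta/\tau_i\}.
\]
\end{Lemma}

\begin{proof}
Let $\alpha:=10^{-5}/g$ and $\omega:=\alpha/\tau_i$, so that $\omega\le100\alpha\le10^{-3}$. Define
\[
E_j:=\eu^{-\iota\omega\phi_j},\qquad\chi_j:=\max\Big\{0,1-\frac{|j-i|}{hr}\Big\},\qquad f_j:=\chi_jE_j,
\]
and define $\psi$ by $(\nabla\psi)_j:=(\nabla\chi)_jE_j$. Then $r|\nabla\psi|\le1/h$. Since $\chi_i=1$ and $\chi_{i-1}$ is real,
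\begin{equation}\label{eq:out}
r|\nabla f|\ge r\,|\operatorname{Im}(E_i/E_{i-1})|=r\sin(\alpha/r)\ge\alpha/2 .
\end{equation}

We claim that
\begin{align}
|Q(\iota\omega)f|&\le(102\alpha)^2+2/h,\label{eq:res1}\\
|Q(\iota\omega)f-L\psi|&\le(102\alpha)^2+102\alpha/h .\label{eq:res2}
\end{align}
Consider first a row $l$ with $|l-i|>(h+1)r$. On the indices within distance $r$ of $l$, the vector $f$ is zero and $\psi$ is constant. This constant is zero if $l\le r$. By \eqref{eq:band}, row $l$ vanishes in both estimates.

Now let $|l-i|\le(h+1)r$. Then $l>r$, and all indices within distance $r$ of $l$ lie in $\mathcal I$. We have
\[
(Q(\iota\omega)f)_l=\chi_l\,(Q(\iota\omega)E)_l+\sum_j(L_{lj}+\iota\omega B_{lj})(\chi_j-\chi_l)E_j .
\]
By \eqref{eq:wave} with $\Delta=2\tau_i$, the first term has modulus at most $(\omega+2\alpha)^2\le(102\alpha)^2$. Also $|\chi_j-\chi_l|\le1/h$ for $|j-l|\le r$, which gives \eqref{eq:res1}. For such $j$, and every $j'$ between $l$ and $j$, we have $|E_{j'}-E_j|\le2\omega\tau_i=2\alpha$. Summing the increments of $\psi$ gives
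\[
|\psi_j-\psi_l-(\chi_j-\chi_l)E_j|\le2\alpha/h .
\]
Since $(L\psi)_l=\sum_jL_{lj}(\psi_j-\psi_l)$, and the terms containing $B$ contribute at most $\omega/h$, this proves \eqref{eq:res2}.

By \eqref{eq:R1}, \eqref{eq:out} and \eqref{eq:res1},
\[
\frac\alpha2\le g\Big((102\alpha)^2+\frac2h\Big)\le\frac\alpha4+\frac{2g}h .
\]
Hence $h\le8\cdot10^5g^2$.

For the bound involving $\beta$, take $s:=\alpha^2+\iota\omega$. Then $\|Q(s)-Q(\iota\omega)\|\le2\alpha^2$. By \eqref{eq:res2}, $Q(s)f=L\psi+R$ with $|R|\le10406\alpha^2+102\alpha/h$. Apply \eqref{eq:R2} to $L\psi$ and \eqref{eq:R1} to $R$. Since $\alpha\tau_i\le\alpha g=10^{-5}$, we find
\[
\frac\alpha2\le\frac{2\beta}h\Big(1+\frac1{\alpha\tau_i}\Big)+\frac\alpha4+\frac{102g\alpha}h\le\frac\alpha4+\frac{5\beta}{\alpha\tau_ih}.
\]
Hence $h\le2\cdot10^{11}\beta g^2/\tau_i$.
\end{proof}

Lemma~\ref{lem:window} suggests how to beat the square root: use several sections, each of length about $g^2r$, and halve the largest delay increment from one section to the next. We now construct such a string, starting with a first-order model.

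Partition $\{1,\dots,N\}$ into consecutive intervals, called \emph{blocks}. With $Y_0:=0$, define $A\in\R^{N\times N}$ by
\[
(AY)_a:=\begin{cases}Y_a-Y_{a-1},&a\text{ is the last index of its block},\\2Y_a-Y_{a-1}-Y_{a+1},&\text{otherwise}.\end{cases}
\]
A block of length one is a predecessor follower. Inside a longer block, the coupling is symmetric. If $\bar a$ is the last index of the block that contains $a$, then
\begin{equation}\label{eq:tele}
(\nabla Y)_a=\sum_{a'=a}^{\bar a}(AY)_{a'} .
\end{equation}

\begin{Proposition}\label{prop:chain}
Let $J\ge0$ be an integer with $128^J\le N$. There is a partition into blocks of length at most $2^J$ such that $-A$ is Hurwitz, and the solutions of $\dot Y=-AY+z$ satisfy
\[
\|\nabla Y\|\le2^{J+1}|\nabla Y(0)|+86\sqrt{\frac N{J+1}}\,\|z\| .
\]
\end{Proposition}

\begin{proof}
A \emph{cell of type} $j$ consists of one block of length $2^j$, followed by $4^j-2^j$ blocks of length one. It has $4^j$ indices, and its squared block lengths sum to at most $2\cdot4^j$. Let $W$ be the least multiple of $4^J$ with $W\ge N/(J+1)$. \emph{Section} $j$ consists of $W/4^j$ cells of type $j$. Starting at the leader, place the sections in the order $J,J-1,\dots,0$. Keep the first $N$ indices, shortening the last block if necessary. Since $64^J\le N/2^J\le N/(J+1)$,
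\begin{equation}\label{eq:W}
8^J\le\sqrt{N/(J+1)},\qquad W\le2N/(J+1).
\end{equation}

Suppose first that $z=0$. Since $\mu_\infty(-A)\le0$, we have $|AY(t)|\le|AY(0)|\le2|\nabla Y(0)|$. Then \eqref{eq:tele} gives $\|\nabla Y\|\le2^{J+1}|\nabla Y(0)|$. By linearity, it remains to treat $Y(0)=0$ and $\|z\|\le1$.

Let block $b$ have length $T=T_b$, state $Y^b$ and last coordinate $o_b$, and put $o_0:=0$. Then
\[
\dot Y^b=-A_TY^b+z^b+(o_{b-1},0,\dots,0)^\top,
\]
where $A_T=\nabla^\top\nabla\in\R^{T\times T}$ is positive definite. As $A$ is block triangular, $-A$ is Hurwitz. The entries of $\eu^{-tA_T}$ are nonnegative, and their integrals are $(A_T^{-1})_{ij}=\min\{i,j\}$.

Write $Y^b=U^b+V^b$, where $U^b$ is the response to $z^b$ and $V^b$ is the response to $o_{b-1}$. Then $\|U^b\|\le T^2$, and the last coordinate $\sigma_b$ of $U^b$ satisfies
\begin{equation}\label{eq:sigma}
\|\sigma_b\|\le T_b^2,\qquad\|\dot\sigma_b\|\le3T_b^2 .
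\end{equation}
Each coordinate of $V^b$ is the convolution of $o_{b-1}$ with a probability density. Since $o_{b-1}(0)=0$, it follows that $\|\dot V^b\|\le\|\dot o_{b-1}\|$. As in \eqref{eq:tele}, each consecutive difference of $(o_{b-1},V^b)$ is a sum of at most $T$ coordinates of $-\dot V^b$. Hence, for $a$ in block $b$,
\begin{equation}\label{eq:inblock}
\|(\nabla Y)_a\|\le2T_b^2+T_b\|\dot o_{b-1}\| .
\end{equation}

The transfer function from $o_{b-1}$ to $o_b$ is $1/\det(sI+A_T)$, and $\det A_T=1$. Its kernel $\kappa_b$ is thus a convolution of lags whose rates are the eigenvalues of $A_T$. The Rayleigh quotient at $(1,2,\dots,T)$ shows that the smallest rate is at most $3/T^2$. We have
\[
o_{b-1}=\sum_{b'<b}\kappa_{b-1}*\dots*\kappa_{b'+1}*\sigma_{b'},
\]
where an empty convolution is the identity. By \eqref{eq:sigma}, the derivative of the term with index $b'$ is bounded by $3T_{b'}^2$. If at least $\nu\ge1$ blocks of a common length $T$ lie strictly between $b'$ and $b$, Lemma~\ref{lem:lags} also bounds it by $6T_{b'}^2/(T^2\sqrt\nu)$.

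Let block $b$ lie in section $j$, and fix $j'\ge j$. Consider the cells of section $j'$ that contain a block ahead of $b$. Number them $0,1,2,\dots$, moving towards the leader. Cells $0$ and $1$ together contribute at most $12\cdot4^{j'}$ to $\|\dot o_{b-1}\|$. Between cell $\nu\ge2$ and block $b$ there are at least $\nu-1$ blocks of length $2^{j'}$, so this cell contributes at most $12/\sqrt{\nu-1}$. There are at most $W/4^{j'}$ cells, and therefore
\[
\|\dot o_{b-1}\|\le\sum_{j'=j}^J\Big(12\cdot4^{j'}+\frac{24\sqrt W}{2^{j'}}\Big)\le16\cdot4^J+\frac{48\sqrt W}{2^j}.
\]
Since $T_b\le2^j$, inequality \eqref{eq:inblock} gives $\|\nabla Y\|\le18\cdot8^J+48\sqrt W$. The claim follows from \eqref{eq:W}.
\end{proof}

To use the range $r$, we run this chain on a sparse set of vehicles and let the others interpolate. Put $\rho:=\lceil r/2\rceil$ and $N:=\lfloor n/\rho\rfloor$, so that $m/2\le N\le2m$. Let $(Sq)_a:=q_{a\rho}$ for $a=1,\dots,N$. Let $PY\in\R^n$ be the piecewise linear interpolant of the values $Y_a$ at the indices $a\rho$, $0\le a\le N$, continued as a constant beyond $N\rho$. Then
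\begin{equation}\label{eq:PS}
SP=I,\qquad\|S\|,\|P\|\le1,\qquad|\nabla Sq|\le\rho|\nabla q|,\qquad|\nabla PY|\le|\nabla Y|/\rho .
\end{equation}
With $A$ from Proposition~\ref{prop:chain}, define
\begin{equation}\label{eq:design}
F(q,\dot q):=-k^2\Lambda q-k(I+\Lambda)\dot q,\qquad\Lambda:=PAS+I-PS,\qquad k:=K/7 .
\end{equation}

\begin{Example}
For $r=1$, we have $\Lambda=A$. Then \eqref{eq:design} is the law \eqref{eq:track} with $k_i=k$, with $d_i=k(x_i-e_i)$ for the last vehicle of a block, and with $d_i=k(x_i-e_i)-k(x_{i+1}-e_{i+1})$ for the other vehicles. Only two kinds of controllers occur.
\end{Example}

\begin{Proposition}\label{prop:design}
Let $J\ge0$ be an integer with $128^J\le N$. Put $\beta_0:=1$, and $\beta_J:=2^{J+2}$ for $J\ge1$. The law \eqref{eq:design} belongs to $\mathcal C(n,r,K)$ and is exponentially stabilizing. For all initial conditions and all bounded $w$,
\begin{equation}\label{eq:upper}
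\|x-e\|\le\beta_J\Big(|x(0)-e|+\frac{14}K|\dot q(0)|\Big)+\frac{49}{K^2}\Big(4+\frac{86}\rho\sqrt{\frac N{J+1}}\Big)\|w\| .
\end{equation}
If $J=0$, no vehicle uses information from the vehicles behind it.
\end{Proposition}

\begin{proof}
The entry $(\Lambda q)_i$ is a combination of $q_j$ with $|j-i|\le2\rho-1\le r$. Its coefficients sum to zero when $q_0$ is included. Also $\|A\|\le4$, so $\|\Lambda\|\le6$. Hence $F\in\mathcal C(n,r,K)$.

Let $y:=q+\dot q/k$. With a prime denoting differentiation with respect to $kt$, the closed loop is
\[
q'=y-q,\qquad y'=-\Lambda y+z,\qquad z:=w/k^2 .
\]
The first equation gives $\|\nabla q\|\le\max\{|\nabla q(0)|,\|\nabla y\|\}$. Put $Y:=Sy$ and $\zeta:=y-PY$. Since $SP=I$, the second equation splits into
\[
Y'=-AY+Sz,\qquad\zeta'=-\zeta+(I-PS)z .
\]
This proves exponential stability. By \eqref{eq:PS}, $\|\nabla\zeta\|\le2|\nabla y(0)|+4\|z\|$. Together with Proposition~\ref{prop:chain} and \eqref{eq:PS}, this yields
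\[
\|\nabla y\|\le(2^{J+1}+2)|\nabla y(0)|+\Big(4+\frac{86}\rho\sqrt{\frac N{J+1}}\Big)\|z\| .
\]
Since $|\nabla y(0)|\le|\nabla q(0)|+2|\dot q(0)|/k$, we obtain \eqref{eq:upper} for $J\ge1$.

If $J=0$, then $Z:=I-A$ is the shift $(ZY)_a=Y_{a-1}$, and $\Lambda=I-PZS$ is lower triangular. By \eqref{eq:PS}, the matrix $PZS$ does not increase the norm $y\mapsto|\nabla y|$. Neither does $\eu^{-t\Lambda}=\eu^{-t}\eu^{tPZS}$. So the coefficient of $|\nabla y(0)|$ can be replaced by one.
\end{proof}

We can now determine the optimal gain.

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all integers $1\le r\le n$, all $K>0$ and all $\beta\ge1$,
\[
c\,\Gamma\le\gamma^*(n,r,K,\beta)\le C\,\Gamma,
\]
where $\Gamma$ is given by \eqref{eq:Gamma}. The upper bound is attained by a linear law of the form \eqref{eq:design}.
\end{Theorem}

\begin{proof}
\emph{Upper bound.} Let $J$ be the largest nonnegative integer with $128^J\le N$ and $\beta_J\le\beta$. Then $128^{J+1}>m/2$ or $2^{J+3}>\beta$. In either case, $\log_2(2\min\{\beta,m\})\le9(J+1)$. Now apply \eqref{eq:upper}, using $N\le2m$ and $\rho\ge r/2$.

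\emph{Lower bound.} In the time variable $Kt$, a law in $\mathcal C(n,r,K)$ with gains $(\beta,\gamma)$ becomes a law in $\mathcal C(n,r,1)$ with gains $(\beta,K^2\gamma)$. We may thus take $K=1$. Since $\gamma\ge1$ by Lemma~\ref{lem:res}, it suffices to prove that
\begin{equation}\label{eq:goal}
m\le C_2\,g^2\log_2(2\min\{\beta,m\})
\end{equation}
for an absolute constant $C_2$. This is immediate if $m<m_0$ or $g>\sqrt m$. Otherwise, let $h$ and $i_0\in[3hr,5hr]$ be given by Lemma~\ref{lem:delay}, so that $\tau_{i_0}\ge1/100$.

Given $i_\nu$, put
\[
h_\nu:=\big\lfloor C_1g^2\min\{1,\beta/\tau_{i_\nu}\}\big\rfloor+1 .
\]
Stop if the set of integers within distance $(h_\nu+2)r$ of $i_\nu$ is not contained in $\{1,\dots,n\}$. Otherwise, by Lemma~\ref{lem:window}, this set contains an index $i_{\nu+1}$ with $\tau_{i_{\nu+1}}>2\tau_{i_\nu}$. Since
\[
2^\nu/100\le\tau_{i_\nu}\le g,
\]
the procedure stops.

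The distance from $i_0$ to both $0$ and $n+1$ is at least $3hr$. Summing over all steps, including the last, we get $\sum_\nu(h_\nu+2)\ge3h\ge m/3$. Moreover, $g^2\min\{1,\beta/\tau_{i_\nu}\}\ge1$. Therefore
\[
\frac m3\le(C_1+3)g^2\sum_{\nu\ge0:\ 2^\nu\le100g}\min\{1,100\beta2^{-\nu}\}\le(C_1+3)g^2\big(\log_2(100\min\{\beta,g\})+3\big).
\]
As $g\le m$, this proves \eqref{eq:goal}.
\end{proof}

In particular, for $r=K=1$ and $n\ge2$, the optimal gain has order $\sqrt n$ when $\beta$ is fixed, and order $\sqrt{n/\log n}$ when $\beta$ is unrestricted. We have not optimized the constants. The logarithmic improvement is asymptotic, and we do not claim that it is useful at realistic lengths.

\begin{Remark}
In \citet{wu}, a vehicle hears $r$ vehicles ahead and one behind. The lower bound applies to this smaller class. The upper bound applies to it when $r=1$, and for every $r$ when $J=0$. Thus the optimal order for that pattern is also $\Gamma$ if $r=1$, or if $\beta$ is bounded, with constants depending on the bound on $\beta$. In the remaining cases, our results determine it up to the factor $\sqrt{\log_2(2\min\{\beta,m\})}$.
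\end{Remark}

\begin{Remark}
Some restriction on memory is needed for the lower bound. The dynamic law $u_i/M_i=-2\dot q_i-\int_0^t\dot q_i\diff t'$ gives $\|q-q(0)\|\le\|w\|$ when $\dot q(0)=0$. It therefore satisfies \eqref{eq:gain} with $(\beta,\gamma)=(1,2)$ for every $n$. It does so by reconstructing the displacement relative to the leader, and it never corrects an initial spacing error.
\end{Remark}

\section{A sharp condition for $\mathcal L_\infty$ string stability}\label{sec:string}

Let $\xi:=(x-e,\dot q)$ be the full error state.

\begin{Definition}\label{def:ss}
A sequence of laws, one for each $n$, is \emph{$\mathcal L_\infty$ string stable with linear gain functions} if there are constants $\beta,\gamma$ such that $\|x-e\|\le\beta|\xi(0)|+\gamma\|w\|$ for all $n$, all initial conditions and all bounded $w$.
\end{Definition}

This is Definition~1 of \citet{wu} with linear class $\mathcal K$ functions, which is the form of the estimate they derive. For linear laws, the two definitions are equivalent by scaling.

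\begin{Corollary}\label{cor:ss}
Let $1\le r_n\le n$ and $K_n>0$. There are laws in $\mathcal C(n,r_n,K_n)$, $n\ge1$, that satisfy Definition~\ref{def:ss} if and only if
\begin{equation}\label{eq:iff}
\inf_nK_n>0\qquad\text{and}\qquad\inf_n\frac{K_n^4r_n^3}n>0 .
\end{equation}
If \eqref{eq:iff} holds, linear laws that use only $v_0$ and the vehicles ahead suffice.
\end{Corollary}

\begin{proof}
Since $n/r\le m\le2n/r$, condition \eqref{eq:iff} is equivalent to the boundedness of $\Gamma$ for any fixed $\beta$. Necessity follows from Theorem~\ref{thm:main}. Sufficiency follows from \eqref{eq:upper} with $J=0$.
\end{proof}

Because Definition~\ref{def:gain} is local, \eqref{eq:iff} remains necessary for class $\mathcal K$ functions that are $O(s)$ as $s\to0$.

For $r=1$, the design in Corollary~\ref{cor:ss} uses a common gain that depends on $n$. The gains of \citet{wu} can be chosen to depend only on the vehicle index. The next result shows that the optimal order is also attained with this property.

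\begin{Theorem}\label{thm:index}
Consider the law \eqref{eq:track} with $k_i=i^{1/4}$ and $d_i=k_i(x_i-e_i)$, that is,
\[
u_i/M_i=i^{1/2}(x_i-e_i)+i^{1/4}(v_{i-1}-v_i)+i^{1/4}(v_0-v_i).
\]
It belongs to $\mathcal C(n,1,3n^{1/4})$, and $\|x-e\|\le7|\xi(0)|+8\|w\|$ for all $n$, all initial conditions and all bounded $w$.
\end{Theorem}

\begin{proof}
We have $\|L\|\le2n^{1/2}$ and $\|B\|\le3n^{1/4}$. With $z_i:=\dot q_i-d_i$, the closed loop is
\[
\dot q_i=k_i(q_{i-1}-q_i)+z_i,\qquad\dot z_i=-k_iz_i+w_i,
\]
and $x_i-e_i=(\dot q_i-z_i)/k_i$.

First let $\xi(0)=0$ and $\|w\|\le1$. Then $\|z_j\|\le1/k_j$. The signal $q_i$ is the sum, over $j\le i$, of $z_j/k_j$ convolved with lags of rates $k_j,\dots,k_i$. By Lemma~\ref{lem:lags} and convexity,
\[
\frac{\|\dot q_i\|}{k_i}\le\sum_{j=1}^i\frac2{\sqrt{j(i+1-j)}}\le\int_0^{i+1}\frac{2\diff t}{\sqrt{t(i+1-t)}}=2\pi .
\]
Hence $\|x_i-e_i\|\le2\pi+1\le8$.

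Next let $w=0$ and $|\xi(0)|\le1$. Then $|z_j(t)|\le2k_j\eu^{-k_jt}$. The first $i$ velocities obey
\[
\ddot q_j=k_j(\dot q_{j-1}-\dot q_j)-k_jz_j,\qquad j\le i .
\]
The matrix of this system has $\mu_\infty\le0$. Its input is bounded by $2\min\{k_i^2,t^{-2}\}$, whose integral is $4k_i$. Thus $\|\dot q_i\|\le1+4k_i$, and $\|x_i-e_i\|\le(1+6k_i)/k_i\le7$. Superposition completes the proof.
\end{proof}

\section{Conclusions}

We determined, up to absolute constants, the least small-signal peak disturbance gain of a platoon under static, time-invariant laws that are differentiable at the desired formation and may use the velocity of the leader. When the amplification of initial errors is bounded, the optimal gain has order $K^{-2}(1+\sqrt{\lceil n/r\rceil}/r)$. Accepting a larger amplification reduces the square-root term only by the square root of a logarithm. In this class, and for $K$ bounded away from zero, string stability with linear gain functions is possible exactly when $K^4r^3$ is at least of order $n$. It remains open whether the logarithmic improvement is available when the forward range is large and each vehicle hears only one follower.

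\end{document}
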